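\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Limit laws of random matrices with exchangeable entries on arbitrary diagonals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kirsch and Kriecherbauer proved that band matrices filled from an infinite exchangeable sequence with finite moments obey a semicircle law $\sigma_V$. Here $V$ is the empirical variance of the sequence, and the empirical mean $M$ leaves no trace. We determine what remains of this theorem when the band is replaced by an arbitrary symmetric set of $w_N\to\infty$ cyclic diagonals. If $w_N/N\to p$, the possible limits are exactly the free convolutions of $\sigma_V$ with the $M$-fold dilation of a centred law of variance at most $1-p$. For $p=0$ all of them occur inside any band that is wide compared with $w_N$. The examples come from a result in Fourier analysis: every centred law of variance at most one is a limit distribution of normalised sums of $k$ cosines with unit coefficients and distinct integer frequencies depending on $k$.
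\end{abstract}

\section{Introduction}

This paper is about real symmetric $N\times N$ random matrices whose non-zero entries lie on a prescribed set of diagonals. We label the cyclic diagonals by $\Z_N=\Z/N\Z$, and we call a set $S$ symmetric if $S=-S$.

The entries are taken from an infinite exchangeable sequence $(\xi_i)_i$ of real random variables, always assumed to have finite moments of all orders. By de Finetti's theorem in the form of \cite{HS}, the $\xi_i$ are i.i.d.\ conditionally on a random probability measure, which is then their common law. Its mean $M$ and its variance $V$ are the limiting empirical mean and variance of the sequence.

\begin{definition}
Let $S_N\subset\Z_N$ be symmetric sets and put $w_N:=|S_N|$. A \emph{(periodic) de Finetti ensemble on $(S_N)_N$} consists of symmetric matrices $X_N$ with $X_N(i,j)=0$ unless $i-j\in S_N$ modulo $N$. The remaining entries with $i\le j$ are distinct members of $(\xi_i)_i$, assigned by any deterministic rule. The corresponding \emph{strict} ensemble is obtained by also setting the entries with $|i-j|>N/2$ equal to zero.
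\end{definition}

We write $\mu_N$ for the eigenvalue distribution measure of $X_N/\sqrt{w_N}$, which gives mass $1/N$ to each eigenvalue. The centred semicircle law of variance $v$ is denoted by $\sigma_v$, with $\sigma_0=\delta_0$. Our starting point is the following result, quoted in its periodic version.

\begin{theorem}[Kirsch and Kriecherbauer \cite{KK}]\label{thm:KK}
If $S_N=\{-b_N,\dots,b_N\}$ with $b_N\to\infty$, then $\mu_N$ converges to $\sigma_V$ weakly in probability. The convergence is almost sure if $\sum_N(Nb_N)^{-1}<\infty$.
\end{theorem}

One may hope that the diagonals need not be adjacent. The norm estimates in \cite[Appendix A.2]{KK} depend on the pattern only through the number of entries per row. Moreover, for centred i.i.d.\ entries the semicircle law holds on every pattern with $w_N\to\infty$ entries in each row, see \cite{GNT} and \cite[Theorem 1.1]{ASTY}. Exchangeable entries, however, have a random mean $M$ that cannot be removed by centring $\xi_1$. In \cite{KK} its effect is controlled by the decay of the Dirichlet kernel.

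Our goal is to find out exactly how far Theorem~\ref{thm:KK} extends to other sets of diagonals. We now describe the results together with the plan of the paper.

The main result, Theorem~\ref{thm:main} in Section~\ref{sec:laws}, lists all possible limits for periodic ensembles with $w_N\to\infty$ and $w_N/N\to p$. They are the measures
\[
\sigma_V\boxplus\nu^{M},\qquad \int x\,d\nu=0,\qquad \int x^2\,d\nu\le 1-p ,
\]
where $\boxplus$ is free additive convolution and $\nu^M$ is the image of $\nu$ under $x\mapsto Mx$. That limits have this form follows by standard methods, which we include in the Appendix. The substance of the theorem is that \emph{every} such $\nu$ occurs. For example, suitable diagonals produce the non-random limit $\sigma_1$ for all exchangeable sequences of signs at once.

For $p=0$ this amounts to a question about the distribution of
\begin{equation}\label{eq:cos}
\sqrt{2/k}\,\big(\cos 2\pi n_1\theta+\dots+\cos 2\pi n_k\theta\big),\qquad 0<n_1<\dots<n_k ,
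\end{equation}
with integer frequencies and $\theta$ uniform in $[0,1]$. Lacunary frequencies give a Gaussian limit \cite{SZ}, and non-Gaussian limits were constructed by Berkes \cite{Be}. Theorem~\ref{thm:cos} implies that, if the frequencies may depend on $k$, the limit laws of \eqref{eq:cos} are precisely the centred laws of variance at most one. For $0<p<1$ we use Theorem~\ref{thm:two}. It says that a real even function on $\Z_N$ and its unitary Fourier transform can asymptotically have any two centred distributions of variance one.

The closest earlier results known to us concern flat polynomials, for which only the modulus is prescribed. Quadratic phases give flat polynomials with unimodular coefficients, as in the work of Littlewood \cite{Li} and Kahane \cite{Ka}. Ultraflat polynomials with coefficients $\pm1$ were recently obtained in \cite{OAI}. For coefficients $0$ and $1$, Bourgain \cite{Bo} asked whether the $L^1$ norm of a sum of $w$ exponentials can be as large as $(1-o(1))\sqrt w$. See \cite{Ai} for the constant $\sqrt\pi/2$, \cite{eA} for a proposed construction from Singer sets, and \cite{Sa} for recent work. The case $\nu=\frac12(\delta_{-1}+\delta_1)$ of Theorem~\ref{thm:cos} shows that this is possible even with a symmetric set of frequencies.

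Section~\ref{sec:constr} contains the construction. We sample a real function on a torus along quadratic phases and pack the resulting frequency boxes. To the best of our recollection this scheme underlies the recent work on coefficients $\pm1$, and we claim no credit for it. No result of \cite{OAI} is used. Our packing argument is a version of R\"odl's nibble \cite{Ro}. Two further steps take us from moduli to arbitrary real distributions. We arrange the phases so that the Fourier transform is again a sampled function on a torus, and we use the signature factor in Fresnel's integral to prescribe the signs of its coefficients.

\section{De Finetti ensembles on sets of diagonals}\label{sec:laws}

We first reduce the problem to the matrix of means, and then state the main theorem.

Let $\T=\R/\Z$, $\T_N=\{k/N:k\in\Z\}\subset\T$ and $e(t)=e^{2\pi it}$. For a finitely supported function $x$ on $\Z^D$ or on $\Z_N$ we put $\hat x(\theta)=\sum_n x(n)e(-n\cdot\theta)$, with $\theta\in\T^D$ or $\theta\in\T_N$ respectively. We denote by $\cL(f;\Omega)$, or just $\cL(f)$, the distribution of a real function $f$ under the uniform probability measure on a finite set or compact group $\Omega$. The symbol $\Rightarrow$ means weak convergence, and $W_2$ is the quadratic Wasserstein distance, so that $W_2(\cL(f),\cL(g))\le\|f-g\|_2$. Finally, $\cP_t$ is the set of probability measures on $\R$ with mean zero and variance at most $t$.

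\subsection{Warm up: The matrix of means}

The circulant matrix $(1_{S_N}(i-j))_{i,j}$ has the real eigenvalues $\hat 1_{S_N}(\theta)$, $\theta\in\T_N$. Set
\[
\nu_N:=\cL\big(\hat 1_{S_N}/\sqrt{w_N}\,;\T_N\big).
\]
The next statement is a version of Pastur's deformed semicircle law \cite{Pa}, compare also \cite{Sh}. It is proved in the Appendix, and it holds equally along subsequences.

\begin{proposition}\label{prop:pastur}
If $w_N\to\infty$ and $\nu_N\Rightarrow\nu$, then every periodic de Finetti ensemble on $(S_N)_N$ satisfies $\mu_N\Rightarrow\sigma_V\boxplus\nu^M$ almost surely.
\end{proposition}

There are two simple restrictions on $\nu$.

\begin{lemma}\label{lem:nec}
Suppose that $S_N\subset J_N$, where $J_N$ is the image of $\{-b_N,\dots,b_N\}$ in $\Z_N$, possibly all of $\Z_N$. If $w_N\to\infty$ and $w_N/|J_N|\to p$, then $(\nu_N)_N$ is tight and all its limit points belong to $\cP_{1-p}$.
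\end{lemma}

\begin{proof}
The measure $\nu_N$ has second moment $1$ and mean $1_{S_N}(0)/\sqrt{w_N}$. This gives tightness, and limit points are centred by uniform integrability.

The function $\psi=\hat 1_{J_N}/\sqrt{|J_N|}$ has norm $1$ in $L^2(\T_N)$. The bound $|\hat 1_{J_N}(\theta)|\le\min(|J_N|,|\sin\pi\theta|^{-1})$ gives $\|\psi\|_1=O(|J_N|^{-1/2}\log|J_N|)$, which tends to zero. By Parseval's identity and the Cauchy--Schwarz inequality, for every $t>0$,
\[
\sqrt{w_N/|J_N|}=\big\langle \hat 1_{S_N}/\sqrt{w_N},\psi\big\rangle
\le t\|\psi\|_1+\Big(\int_{|x|\ge t}x^2\,d\nu_N\Big)^{1/2}.
\]
Hence every limit point satisfies $\int_{|x|<t}x^2\,d\nu\le1-p$. Now let $t\to\infty$.
\end{proof}

\subsection{The possible limit laws}

\begin{theorem}\label{thm:main}
Let $1\le w_N\le N$ be integers with $w_N\to\infty$ and $w_N/N\to p\in[0,1]$. Consider symmetric sets $S_N\subset\Z_N$ with $|S_N|=w_N$.
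\begin{itemize}
\item[a)] For any choice of these sets, every subsequence has a further subsequence along which the following holds for some $\nu\in\cP_{1-p}$. Every periodic de Finetti ensemble on $(S_N)_N$ satisfies
\begin{equation}\label{eq:limit}
\mu_N\Rightarrow\sigma_V\boxplus\nu^M\qquad\text{almost surely.}
\end{equation}
\item[b)] Conversely, for every $\nu\in\cP_{1-p}$ the sets can be chosen so that \eqref{eq:limit} holds along the full sequence, for every periodic de Finetti ensemble on $(S_N)_N$.
\item[c)] Let $p=0$, and let $b_N\le N/2$ satisfy $b_N/w_N\to\infty$. Then the sets in b) can be chosen inside $[-b_N,b_N]$ for all large $N$, and in such a way that \eqref{eq:limit} also holds for the strict ensembles.
\end{itemize}
\end{theorem}

\begin{corollary}
In the situation of Theorem~\ref{thm:main} the following holds for periodic ensembles.
\begin{enumerate}
\item For each $t\in[0,1-p]$ there are diagonals with limit $\sigma_{V+tM^2}$. For $p=0$ and $t=1$ this limit equals $\sigma_1$ for every exchangeable sequence with values $\pm1$.
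\item Suppose that $M\neq0$ with positive probability. Then the almost sure limit is $\sigma_V$ for every choice of the diagonals if and only if $p=1$.
\item If $p<1$, there are diagonals for which the limit is not symmetric whenever $M\neq0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For statement 1 take $\nu=\sigma_t$, and note that $V+M^2=1$ for signs. Statement 2 follows from this and part a). For statement 3 take a compactly supported $\nu$ with non-zero third moment. Free cumulants add, so the limit has third moment $M^3\int x^3d\nu$.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:nec}, the condition $b_N/w_N\to\infty$ in part c) is necessary for $\nu_N$ to converge to a law of variance one. For sets that fill a fixed proportion of a band with $b_N=o(N)$ we have only the restriction given by that lemma, and we do not classify their limits.
\end{remark}

The proof of Theorem~\ref{thm:main} rests on two deterministic results, both proved in Section~\ref{sec:constr}.

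\begin{theorem}\label{thm:cos}
Let $\nu$ be centred with variance one, and let $\eps>0$. There is a constant $C=C(\nu,\eps)$ such that for every sufficiently large integer $w$ some symmetric set $S\subset\Z\cap[-Cw,Cw]$ with $|S|=w$ satisfies
\[
W_2\big(\cL(\hat 1_S/\sqrt w\,;\Omega),\nu\big)\le\eps
\]
for $\Omega=\T$ and for all $\Omega=\T_N$ with $N>2Cw$.
\end{theorem}

\begin{theorem}\label{thm:two}
Let $\alpha$ and $\nu$ be centred with variance one. There are even functions $x_N\colon\Z_N\to\R$ such that, in the metric $W_2$ as $N\to\infty$,
\[
\cL(x_N;\Z_N)\to\alpha\qquad\text{and}\qquad\cL(\hat x_N/\sqrt N;\T_N)\to\nu .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part a) follows from Proposition~\ref{prop:pastur} and Lemma~\ref{lem:nec} with $J_N=\Z_N$. For b) it suffices to achieve $\nu_N\Rightarrow\nu$. When $p=1$ this is automatic by the lemma, so let $p<1$.

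Call $\nu$ attainable if the minimum of the L\'evy distance between $\nu_N$ and $\nu$, taken over the permitted sets $S_N$, tends to zero. The attainable measures form a weakly closed set. Every $\nu\in\cP_{1-p}$ is the weak limit, as $\eta\to0$, of measures $(1-\eta)\nu+\frac\eta2(\delta_{t}+\delta_{-t})$ with $t=t(\eta)$ chosen to make the variance $1-p$. We may therefore assume that $\nu$ has variance exactly $1-p$.

Let $p=0$. It is enough to prove c), since one may take $b_N=N/2$. We permit the sets contained in $[-b_N',b_N']$, where $b_N'=\sqrt{w_Nb_N}$. For any fixed $C$ we eventually have $Cw_N\le b'_N\le b_N$ and $2Cw_N<N$. Thus $\nu$ is attainable by Theorem~\ref{thm:cos}. The strict and the periodic matrix differ by a matrix of rank at most $2b_N'=o(N)$, so they have the same limit.

Let $0<p<1$. Apply Theorem~\ref{thm:two} to the standardised Bernoulli law with parameter $p$ and to $\nu$ rescaled to variance one. The distribution of $z_N=p+\sqrt{p(1-p)}\,x_N$ tends to the Bernoulli law in $W_2$. Hence the symmetric set $\{z_N>1/2\}$ has $pN+o(N)$ elements. Changing $o(N)$ elements gives a symmetric set $S_N$ with $|S_N|=w_N$ and $\sum_n|z_N(n)-1_{S_N}(n)|^2=o(N)$. By Parseval's identity, $(\hat z_N-\hat 1_{S_N})/\sqrt{w_N}$ tends to zero in $L^2(\T_N)$. Except at $\theta=0$,
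\[
\hat z_N/\sqrt{w_N}=\big(\sqrt{1-p}+o(1)\big)\,\hat x_N/\sqrt N ,
\]
and $\nu_N\Rightarrow\nu$ follows.
\end{proof}

The same approximation, with $\Omega=\T$ and $w=2k$, shows that every member of $\cP_1$ is a limit law of the sums \eqref{eq:cos}. There are no others, since these sums are centred and have variance one.

\section{Prescribing the distributions of a function and of its Fourier transform}\label{sec:constr}

A rapidly oscillating quadratic phase on a box has a Fourier transform that is close to a quadratic phase on another box. We superpose such phases, indexed by the frequencies $a$ and $b$ of two trigonometric polynomials $F$ and $G$. Before the transform the sum over $a$ reproduces $F$, and after it the sum over $b$ reproduces $G$. Subsection~\ref{ssec:prim} adjusts the amplitudes and signs for this purpose, and Subsection~\ref{ssec:pack} places the boxes.

\subsection{Primitive polynomials}\label{ssec:prim}

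An integer vector is primitive if the greatest common divisor of its coordinates is $1$. Two primitive vectors $a,a'$ with $a'\neq\pm a$ are linearly independent.

\begin{definition}
A \emph{primitive polynomial} on $\T^d$ is a function $F(\theta)=\sum_{a\in A}c_ae(a\cdot\theta)$, where $A\subset\Z^d$ is a finite symmetric set of primitive vectors, $c_a=c_{-a}\in\R\setminus\{0\}$ and $\sum_a c_a^2=1$.
\end{definition}

Such a function is real and even. We write $A_+$ for a set containing one vector from each pair $\pm a$ in $A$.

\begin{lemma}\label{lem:prim}
Every centred law $\nu$ of variance one is a $W_2$-limit of distributions of primitive polynomials.
\end{lemma}

\begin{proof}
Using the quantile function of $\nu$, choose a real even $\varphi\in L^2(\T)$ with $\cL(\varphi)=\nu$. The function
\[
F_d(\theta)=\varphi(\theta_1+\sin2\pi\theta_2+\dots+\sin2\pi\theta_d)
\]
is real and even, and $\cL(F_d)=\nu$. Put $\chi_k(t)=e(k\sin2\pi t)$. The Fourier coefficient of $F_d$ at $(k,l_2,\dots,l_d)$ equals $\hat\varphi(k)\prod_i\hat\chi_k(l_i)$, and it vanishes for $k=0$.

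For $k\ne0$ and $q\ge2$ the function $\chi_k$ does not have period $1/q$, as its logarithmic derivative shows. Hence $\rho_{k,q}:=\sum_{l\in q\Z}|\hat\chi_k(l)|^2<1$. The squared coefficients of $F_d$ at non-primitive vectors add up to at most
\[
\sum_{k\neq0}|\hat\varphi(k)|^2\min\Big(1,\sum_{q\ge2,\ q\mid k}\rho_{k,q}^{\,d-1}\Big).
\]
This tends to zero as $d\to\infty$ by dominated convergence. It remains to restrict the Fourier series of $F_d$ to a large finite symmetric set of primitive vectors and to normalise.
\end{proof}

By adding dummy variables we may regard any two primitive polynomials as functions on the same torus. We fix
\[
F(\theta)=\sum_{a\in A}c_ae(a\cdot\theta),\qquad G(\theta)=\sum_{b\in B}c'_be(b\cdot\theta),\qquad\theta\in\T^d .
\]
For an invertible real diagonal matrix, $\sig$ denotes the sum of the signs of its diagonal entries.

\begin{lemma}\label{lem:tune}
There are an integer $D$ and linear maps $k\mapsto U_k$ and $k\mapsto T_k$ from $\R^d$ to the real diagonal $D\times D$ matrices with the following properties.
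\begin{itemize}
\item[(i)] The first diagonal entries of $U_k$ and $T_k$ are non-zero for all $k\in\Z^d\setminus\{0\}$.
\item[(ii)] $|\det U_a|=c_a^2$ for $a\in A$, and $|\det T_b|=(c'_b)^2$ for $b\in B$.
\item[(iii)] $e\big(\sig(U_aT_b)/8\big)=\sgn(c_ac'_b)$ for all $a\in A$ and $b\in B$.
\end{itemize}
\end{lemma}

\begin{proof}
We build a list of pairs $(u,t)$ of linear forms. Each pair supplies one diagonal entry $u(k)$ of $U_k$ and the corresponding entry $t(k)$ of $T_k$. Let $\omega$ be a form with rationally independent coefficients. We begin with $(\omega,\omega)$ and $(-\omega,\omega)$. This ensures (i) and contributes nothing to the signatures.

\emph{Signs.} For $a_0\in A_+$ choose a form $\ell_{a_0}$ that vanishes at $\pm a_0$ and at no other point of $A$. This is possible because the other points are not multiples of $a_0$. For small $\eta>0$ the forms $u^\pm(k)=\ell_{a_0}(k)\pm\eta\,a_0\cdot k$ have no zeros in $A$. The difference $\sgn u^+(a)-\sgn u^-(a)$ equals $\pm2$ for $a=\pm a_0$ and vanishes for all other $a\in A$. Construct $t^\pm$ in the same way from $b_0\in B_+$. The four pairs
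\[
(u^+,t^+),\quad(u^-,t^-),\quad(-u^+,t^-),\quad(-u^-,t^+)
\]
contribute
\[
\big(\sgn u^+(a)-\sgn u^-(a)\big)\big(\sgn t^+(b)-\sgn t^-(b)\big)
\]
to $\sig(U_aT_b)$. This is $\pm4$ if $a\in\{\pm a_0\}$ and $b\in\{\pm b_0\}$, and zero otherwise. Append these pairs for every $(a_0,b_0)\in A_+\times B_+$ with $c_{a_0}c'_{b_0}<0$. Then (iii) holds.

\emph{Determinants.} Write $A_+=\{a_1,\dots,a_n\}$. We claim that for any $\gamma_1,\dots,\gamma_n>0$ there are forms $u_1,\dots,u_n$ with $\prod_iu_i(a_j)=\gamma_j$ for all $j$. Put $u_i(k)=\ell_{a_i}(k)+\eta s_i\,a_i\cdot k$. Then
\[
\eta^{-1}\prod_iu_i(a_j)=s_j|a_j|^2\prod_{i\ne j}\big(\ell_{a_i}(a_j)+\eta s_i\,a_i\cdot a_j\big).
\]
The right-hand sides are polynomials in $(\eta,s)$, and at $\eta=0$ they define an invertible linear map of $s\in\R^n$. By the implicit function theorem they take the values $\gamma_j$ for some $s$ and some $\eta\neq0$. Dividing $u_1$ by $\eta$ proves the claim.

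Append the pairs $(u_i,\omega)$ and $(-u_i,\omega)$ for $i\le|A_+|$. Likewise append $(\omega,t_i)$ and $(\omega,-t_i)$ for $i\le|B_+|$, where the $t_i$ come from the same claim for $B$. The signatures do not change. The number of additional factors $\omega$ in each determinant is known in advance, so the prescribed values can be chosen to give (ii).
\end{proof}

\subsection{A packing lemma}\label{ssec:pack}

Let $I=[-\frac12,\frac12]^D$. The volumes of the boxes $U_aI$, $a\in A$, add up to one. We need to fill most of a torus with small copies of these boxes, under the constraint that their centres depend linearly on $a$.

\begin{lemma}\label{lem:pack}
Let $\Gamma\subset\R^D$ be a lattice of covolume one, and let $0<\beta<1$. For every sufficiently large integer $R$ there are real $D\times d$ matrices $\Xi_1,\dots,\Xi_R$ such that the boxes
\[
\Xi_ra+(\beta/R)^{1/D}\,U_aI,\qquad 1\le r\le R,\quad a\in A,
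\]
are pairwise disjoint and their union projects injectively to $\R^D/\Gamma$. The same holds for the boxes $T_bI$, $b\in B$.
\end{lemma}

\begin{proof}
The two statements have the same proof. Let $\cT=\R^D/\Gamma$, and regard a matrix $\Xi$ as a point of $\cT^d$. If $\Xi$ is uniform, then $\Xi k$ is uniform on $\cT$ for $k\in\Z^d\setminus\{0\}$. By linear independence,
\begin{equation}\label{eq:pair}
(\Xi a,\Xi a')\text{ is uniform on }\cT^2\qquad\text{for }a,a'\in A,\ a'\neq\pm a .
\end{equation}
The closed symmetric set $E_h(\Xi)=\bigcup_{a\in A}(\Xi a+hU_aI)\subset\cT$ is called a \emph{tile} of scale $h$. It is \emph{proper} if its boxes are embedded and disjoint, and then its volume is $h^D$. For almost every $\Xi$ the tile is proper for all small $h$.

For a bounded measurable $W\ge0$ on $\cT^d$ let $|W|$ be its integral, and let $W_a(z)$ be its mean over the fibre $\{\Xi:\Xi a=z\}$. We call $W$ a \emph{weight} for an open symmetric set $\Omega\subset\cT$ if $W_a\le1_\Omega$ almost everywhere for all $a\in A$. By symmetry it suffices to check $a\in A_+$. Put $C=\sum_{a,a'\in A}\vol(U_aI+U_{a'}I)$.

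\medskip\noindent\textbf{Claim.} \emph{Let $W$ be a weight for $\Omega$, and let $\tau,\eta>0$. There are finitely many disjoint proper tiles in $\Omega$ of total volume at least $\tau e^{-C\tau}|W|-\eta$, whose complement in $\Omega$ has a weight $W'$ with $|W'|\ge e^{-\tau}|W|-\eta$.}
\medskip

To prove this, sample tiles of scale $h$ from a Poisson process on $\cT^d$ with intensity $\lambda=\tau h^{-D}W(\Xi)\,d\Xi$. All limits in this part of the proof are taken as $h\to0$.

\emph{The tiles.} Keep the sampled tiles that are proper, lie in $\Omega$ and meet no other sampled tile. For $W\,d\Xi$-almost every $\Xi$ the first two conditions hold for small $h$, because $\Omega$ is open. Since $W_a\le1$, the tiles meeting a given tile have $\lambda$-measure at most $C\tau$. By Mecke's formula the expected volume of the kept tiles is at least $\tau e^{-C\tau}|W|-o(1)$.

\emph{Asymptotic independence.} For $z\in\cT$ let $\mathcal A_z=\{\Xi:z\in E_h(\Xi)\}$. Then $\lambda(\mathcal A_z)\le\tau$. Put $Y(z)=e^{\lambda(\mathcal A_z)}$ if no sampled tile contains $z$, and $Y(z)=0$ otherwise. Thus $0\le Y\le e^\tau$ and $\E Y(z)=1$.

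Fix points $z_1,\dots,z_n$ with $z_i\ne\pm z_j$ for $i\neq j$. For small $h$, a tile containing both $z_i$ and $z_j$ must contain them in boxes with indices $a'\ne\pm a$. By \eqref{eq:pair} we get $\lambda(\mathcal A_{z_i}\cap\mathcal A_{z_j})\le\tau\|W\|_\infty h^D$. Therefore
\begin{equation}\label{eq:indep}
\E\prod_iY(z_i)=\exp\Big(\sum_i\lambda(\mathcal A_{z_i})-\lambda\Big(\bigcup_i\mathcal A_{z_i}\Big)\Big)\longrightarrow1 .
\end{equation}

\emph{The new weight.} Let $\widetilde W(\Xi)=e^{-\tau}W(\Xi)\prod_{a\in A_+}Y(\Xi a)$. For $a\in A_+$ we have $\widetilde W_a=e^{-\tau}YZ_a$, where $Z_a(z)$ is the mean of $W(\Xi)\prod_{a'\in A_+\setminus\{a\}}Y(\Xi a')$ over the fibre $\Xi a=z$.

Choose $z$ uniformly, and then $\Xi,\Xi'$ independently and uniformly from this fibre. Each of $\Xi,\Xi'$ is uniform on $\cT^d$. By \eqref{eq:pair}, $\Xi a'$ and $\Xi'a''$ are independent and uniform for $a',a''\in A_+\setminus\{a\}$. Hence the points $\Xi a'$ and $\Xi'a'$, for $a'\in A_+\setminus\{a\}$, are almost surely all distinct up to sign. Expanding the square and using \eqref{eq:indep} with dominated convergence, we obtain
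\[
\E\int_\cT(Z_a-W_a)^2\longrightarrow0 .
\]
The same computation with independent uniform $\Xi,\Xi'$ shows that $|\widetilde W|\to e^{-\tau}|W|$ in probability.

Now $\widetilde W_a\le Z_a$ and $W_a\le1$, so $\int(\widetilde W_a-1)_+\to0$ in probability. Moreover, $\widetilde W_a$ vanishes on all sampled tiles and almost everywhere outside $\Omega$. Consequently
\[
W'(\Xi)=\widetilde W(\Xi)\prod_{a\in A_+}\frac1{\max(1,\widetilde W_a(\Xi a))}
\]
is a weight for the complement of the kept tiles in $\Omega$, and
\[
|W'|\ge|\widetilde W|-\sum_{a\in A_+}\int(\widetilde W_a-1)_+ .
\]
Thus $|W'|\ge e^{-\tau}|W|-\eta$ with probability tending to one. The kept volume never exceeds one, so restricting its expectation to this event costs only $o(1)$. For small $h$ some outcome therefore meets both requirements of the Claim.

\medskip
We apply the Claim repeatedly, starting from $\Omega=\cT$ and $W=1$. Taking many rounds and then $\eta$ small, we obtain finitely many disjoint proper tiles whose total volume is at least
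\[
\tau e^{-C\tau}\sum_{j\ge0}e^{-j\tau}\ge e^{-C\tau},
\]
up to an arbitrarily small error. For small $\tau$ the total volume is some $\beta'>\beta$.

It remains to make the scales equal. Consider one of these tiles, $E_{h'}(\Xi)$, and let $h\to0$. The cube $I$ contains $(1-o(1))(h'/h)^D$ disjoint closed cubes $s_0+(h/h')I$. Each of them gives the boxes $(\Xi a+h'U_as_0)+hU_aI$, $a\in A$. These form a proper tile of scale $h$, because $U_as_0$ is linear in $a$. Altogether we find $(\beta'-o(1))h^{-D}$ disjoint proper tiles of scale $h$. For $h=(\beta/R)^{1/D}$ and large $R$ their number is at least $R$.
\end{proof}

\subsection{The two-sided construction}

For a subgroup $\Lambda\subset\Z^D$ let $\Lambda^\perp=\{\theta\in\T^D:e(n\cdot\theta)=1\text{ for all }n\in\Lambda\}$. The mean of $e(n\cdot\theta)$ over $\Lambda^\perp$ equals $1$ for $n\in\Lambda$ and $0$ for all other $n\in\Z^D$. Working with general $\Lambda$ lets us treat $\Z$ and $\Z_N$ together.

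\begin{proposition}\label{prop:key}
Let $F,G,D$ be as in Lemma~\ref{lem:tune}, let $\Gamma\subset\R^D$ be a lattice of covolume one, and let $0<\beta<1$. There is a compact symmetric set $K\subset\R^D$ with $(K-K)\cap\Gamma=\{0\}$, and for every real $L\ge1$ there is a real even function $x_L$ on $\Z^D$ vanishing outside $K_L:=\Z^D\cap LK$, such that the following holds.
\begin{itemize}
\item[a)] As $L\to\infty$, we have $L^{-D}|K_L|\to\beta$, and $\cL(x_L;K_L)\to\cL(F)$ in $W_2$.
\item[b)] Along any sequence of pairs $(L,\Lambda)$ with $L\to\infty$ and $(K_L-K_L)\cap\Lambda=\{0\}$,
\[
\cL(L^{-D/2}\hat x_L;\Lambda^\perp)\to\beta\cL(G)+(1-\beta)\delta_0\qquad\text{in }W_2 .
\]
\end{itemize}
\end{proposition}

We use van der Corput's estimates in the following form. If $\phi$ is a real quadratic polynomial with $|\phi''|=\kappa>0$ and $J$ is an interval, then
\begin{equation}\label{eq:vdc}
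\sum_{n\in J\cap\Z}e(\phi(n))=O\big(|J|\kappa^{1/2}+\kappa^{-1/2}+1\big),\qquad
\int_Je(\phi)=O(\kappa^{-1/2}),
\end{equation}
with absolute constants.

\begin{proof}
Apply Lemma~\ref{lem:pack} to $(U_a)$ with the lattice $\Z^D$ and to $(T_b)$ with the lattice $\Gamma$, using the same $R$. Absorb the factor $(\beta/R)^{1/D}$ into both linear maps. We obtain boxes
\[
Q_{r,a}=\Xi_ra+U_aI,\qquad P_{r,b}=\Theta_rb+T_bI .
\]
The $Q_{r,a}$ embed disjointly in $\T^D$, the $P_{r,b}$ embed disjointly in $\R^D/\Gamma$, and each family has total volume $\beta$. Properties (i) and (iii) persist, and $|\det T_b/\det U_a|=(c'_b/c_a)^2$. Hence
\begin{equation}\label{eq:match}
c_a\,\Big|\frac{\det T_b}{\det U_a}\Big|^{1/2}e\big(\sig(U_aT_b)/8\big)=c'_b\qquad(a\in A,\ b\in B).
\end{equation}
Let $K=\bigcup P_{r,b}$. All these objects are now fixed, and implied constants may depend on them.

Define $\R^d$-valued functions $\Phi$ on $LK$ and $\Psi$ on $\bigcup Q_{r,a}$ by
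\begin{align*}
k\cdot\Phi(n)&=\Xi_rk\cdot n+\tfrac L2\,s\cdot U_kT_bs
&&\text{for }n=L(\Theta_rb+T_bs),\ s\in I,\\
k\cdot\Psi(\theta)&=-L\,U_as\cdot\big(\Theta_rk+\tfrac12T_ks\big)
&&\text{for }\theta=\Xi_ra+U_as,\ s\in I .
\end{align*}
This makes sense because both right-hand sides are linear in $k\in\R^d$. Put $x_L=F\circ\Phi$ on $K_L$ and $y_L=G\circ\Psi$ on $\bigcup Q_{r,a}$. Extend these functions by zero to $\Z^D$ and $\T^D$. Replacing $n$ by $-n$ replaces $b$ by $-b$ and keeps $r$ and $s$. So $\Phi$ is odd and $x_L$ is even.

\emph{Proof of a).} The boxes are fixed, so $L^{-D}|K_L|\to\beta$. For $k\in\Z^d\setminus\{0\}$ the sum of $e(k\cdot\Phi(n))$ over $\Z^D\cap LP_{r,b}$ is a product of $D$ one-dimensional sums of length $O(L)$. By (i), the phase of the first one has second derivative equal to a non-zero constant times $1/L$. By \eqref{eq:vdc} the product is $O_k(L^{D-1/2})$. Thus all moments of $x_L$ on $K_L$ converge to those of $F$. Since $|x_L|\le\|F\|_\infty$, this gives convergence in $W_2$.

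\emph{Proof of b).} Fix a smooth function $g$ with $0\le g\le1$, supported in the interior of $I$. Let $x_L^g$ and $y_L^g$ be obtained from $x_L$ and $y_L$ by multiplying with $g(s)$ on each box.

\emph{Step 1: the Fourier transform.} The function $x_L^g$ is the restriction to $\Z^D$ of $\sum_{r,a,b}c_af_{r,a,b}$, where
\[
f_{r,a,b}(n)=g(s)\,e\big(\Xi_ra\cdot n+\tfrac L2s\cdot U_aT_bs\big),\qquad n=L(\Theta_rb+T_bs),\quad s\in\R^D .
\]
Completing the square shows that the Fourier integral of $f_{r,a,b}$ at $\theta=\Xi_ra+U_as$, $s\in\R^D$, equals
\[
L^D|\det T_b|\;e\big(-LU_as\cdot(\Theta_rb+\tfrac12T_bs)\big)
\int g(s')\,e\big(\tfrac L2(s'-s)\cdot U_aT_b(s'-s)\big)\,ds' .
\]
By Fresnel's formula the last integral is
\[
|\det(LU_aT_b)|^{-1/2}\,e\big(\sig(U_aT_b)/8\big)\,g_L(s),
\]
where $\hat g_L(\zeta)=e\big(-\zeta\cdot(U_aT_b)^{-1}\zeta/(2L)\big)\,\hat g(\zeta)$. In view of \eqref{eq:match}, the Fourier integral of $c_af_{r,a,b}$ is therefore
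\[
L^{D/2}\,c'_b\,g_L(s)\,e\big(-LU_as\cdot(\Theta_rb+\tfrac12T_bs)\big).
\]
As $L\to\infty$, $g_L\to g$ in the Schwartz space. Replacing $g_L$ by $g$ thus changes the $\Z^D$-periodisation of this function by $o(L^{D/2})$, uniformly in $\theta$. After the replacement, the sum over $b$ is $L^{D/2}g(s)G(\Psi(\theta))$ on $Q_{r,a}$ and zero elsewhere. Poisson summation gives
\begin{equation}\label{eq:unif}
\sup_{\theta\in\T^D}\big|L^{-D/2}\hat x_L^g(\theta)-y_L^g(\theta)\big|\longrightarrow0 .
\end{equation}

\emph{Step 2: equidistribution on $\Lambda^\perp$.} Let $\chi$ be smooth and supported in the interior of some $Q_{r,a}$. Let $k\in\Z^d$ and $\phi=\chi\,e(k\cdot\Psi)$. The mean of $\phi$ over $\Lambda^\perp$ is $\sum_{n\in\Lambda}\hat\phi(n)$.

For some $c>0$ and all large $L$, the set $K_L-K_L$ contains every integer vector of length at most $cL$. So distinct points of $\Lambda$ are more than $cL$ apart. For $k=0$ it follows that the mean tends to $\int\chi$, since $\hat\chi$ is summable.

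For $k\ne0$, the second derivative of $k\cdot\Psi$ in $\theta_1$ is a non-zero constant times $L$, by (i). Hence \eqref{eq:vdc} and an integration by parts give $\hat\phi(n)=O(L^{-1/2})$, uniformly in $n$. Derivatives of $\phi$ of order $D+1$ are $O(L^{D+1})$, so also $\hat\phi(n)=O((L/|n|)^{D+1})$. Splitting the sum at $|n|=\rho L$, with $\rho\ge1$, we get
\[
\sum_{n\in\Lambda}|\hat\phi(n)|=O\big(\rho^DL^{-1/2}+\rho^{-1}\big).
\]
Letting first $L$ and then $\rho$ tend to infinity shows that the mean tends to zero.

Consequently, for each integer $q\ge1$ the mean of $(y_L^g)^q$ over $\Lambda^\perp$ tends to $\beta\int_Ig^q\int_{\T^d}G^q$. The functions are uniformly bounded, so
\begin{equation}\label{eq:ylaw}
\cL(y_L^g;\Lambda^\perp)\to\beta\cL(g\otimes G)+(1-\beta)\delta_0\qquad\text{in }W_2 ,
\end{equation}
where $g\otimes G$ is regarded as a function on the probability space $I\times\T^d$.

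\emph{Step 3: removing the cutoff.} The characters $e(n\cdot\theta)$, $n\in K_L$, are orthonormal on $\Lambda^\perp$. Hence
\[
\limsup L^{-D}\|\hat x_L-\hat x_L^g\|^2_{L^2(\Lambda^\perp)}\le\|F\|_\infty^2\int_I(1-g)^2 .
\]
Combine this with \eqref{eq:unif} and \eqref{eq:ylaw}, and let $g\to1$ in $L^2(I)$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:cos} and \ref{thm:two}}

In both proofs we use that $W_2(\beta\mu+(1-\beta)\delta_0,\mu)\le\sqrt{1-\beta}$ when $\mu$ has second moment one.

\begin{proof}[Proof of Theorem~\ref{thm:cos}]
It suffices to obtain the bound $O(\sqrt\eps)$, with an absolute constant, for small $\eps$. Let $\zeta$ be a Bernoulli variable with parameter $\eps^2$. The $L^2$ distance between $\zeta/\eps$ and the standardisation of $\zeta$ is $(2-2\sqrt{1-\eps^2})^{1/2}\le\sqrt2\,\eps$. By Lemma~\ref{lem:prim} there are therefore primitive polynomials $F,G$ with
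\[
\big\|\operatorname{dist}(F,\{0,1/\eps\})\big\|_2\le2\eps,\qquad W_2(\cL(G),\nu)\le\eps .
\]
Apply Proposition~\ref{prop:key} with $\Gamma=\Z^D$ and $\beta=1-\eps^2$. Given $w$, define $L$ by $\eps^2L^D=w$.

Choose $C_0$ with $K\subset[-C_0,C_0]^D$. Put $H=\lfloor2C_0L\rfloor+1$ and $\pi(n)=\sum_jn_jH^{j-1}$. The first non-zero coordinate of a vector in the kernel of $\pi\colon\Z^D\to\Z$ is divisible by $H$. So $\pi$ is injective on $K_L$. Also $\pi(K_L)\subset[-Cw,Cw]$ for some $C\ge1$ independent of $w$.

Let $z(\pi(n))=\eps x_L(n)$ for $n\in K_L$, and $z=0$ elsewhere on $\Z$. The set $S_0=\{z>1/2\}$ is symmetric. By part a) of the proposition, for large $w$,
\[
\|z\|_{\ell^2}^2=(\beta+o(1))w,\qquad\|z-1_{S_0}\|_{\ell^2}^2\le4\eps^2w .
\]
Thus $|S_0|=(1+O(\eps))w$. Add or delete $0$ if the parity requires it, and then add or delete pairs $\pm n$ within $[-Cw,Cw]$. This gives a symmetric set $S$ with $|S|=w$ and $\|z-1_S\|_{\ell^2}^2=O(\eps w)$. By Parseval's identity,
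\begin{equation}\label{eq:round}
\|\hat z-\hat 1_S\|_{L^2(\Omega)}=O(\sqrt{\eps w})
\end{equation}
for each $\Omega$ in the theorem.

Finally, $\hat z(\theta)/\sqrt w=L^{-D/2}\hat x_L(\theta,H\theta,\dots,H^{D-1}\theta)$. If $\theta$ is uniform on $\T$ or on $\T_N$, the argument on the right is uniform on $\Lambda^\perp$, where $\Lambda=\ker\pi$ or $\Lambda=\pi^{-1}(N\Z)$ respectively. For $N>2Cw$ all these subgroups meet $K_L-K_L$ only in $0$. Part b) holds along every sequence of such subgroups, hence uniformly in $N$. It gives $W_2(\cL(\hat z/\sqrt w;\Omega),\nu)\le2\eps+o(1)$, and \eqref{eq:round} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $\Delta_N$ be the infimum, over real even functions on $\Z_N$, of the larger of the two Wasserstein distances in question. Fix $0<\eps<1$. It suffices to show that every subsequence has a further subsequence with $\limsup\Delta_N\le2\eps$.

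Choose primitive polynomials $F$ and $G$ whose distributions are within $\eps$ of $\alpha$ and $\nu$, and let $D$ be as in Lemma~\ref{lem:tune}. Put $L=\lfloor N^{1/D}\rfloor$, so that $L^D/N\to1$. The homomorphism $\pi\colon\Z^D\to\Z_N$ given by $\pi(n)=\sum_jn_jL^{j-1}$ is onto, so its kernel $\Lambda_N$ has covolume $N$. This kernel contains no vector with $0<|n|_\infty<L$, because for such a vector the sum is a non-zero integer of modulus less than $L^D\le N$.

By Mahler's compactness theorem we may pass to a further subsequence along which $\Lambda_N/L$ converges to a lattice $\Gamma$ of covolume one. Apply Proposition~\ref{prop:key} with this $\Gamma$ and $\beta=1-\eps^2$. For large $N$ we have $(K_L-K_L)\cap\Lambda_N=\{0\}$. Otherwise vectors of $\Lambda_N/L$ of length at least one would accumulate at a non-zero point of $(K-K)\cap\Gamma$.

We may therefore define a real even function on $\Z_N$ by $x(\pi(n))=x_L(n)$ for $n\in K_L$, and $x=0$ elsewhere. Part a) gives $\cL(x;\Z_N)\to\beta\cL(F)+(1-\beta)\delta_0$ in $W_2$. The map $\theta\mapsto(\theta,L\theta,\dots,L^{D-1}\theta)$ identifies $\T_N$ with $\Lambda_N^\perp$, and $\hat x$ with $\hat x_L$. Part b) then gives $\cL(\hat x/\sqrt N;\T_N)\to\beta\cL(G)+(1-\beta)\delta_0$ in $W_2$. These limits are within $2\eps$ of $\alpha$ and $\nu$.
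\end{proof}

\appendix
\section{Proof of Proposition \ref{prop:pastur}}

The argument is standard and is included for completeness. Its second step is Chatterjee's use of the Lindeberg principle \cite{Ch}.

By de Finetti's theorem it suffices to treat i.i.d.\ entries with mean $m$, variance $v$ and finite third absolute moment. Write $w=w_N$ and $X_N/\sqrt w=B+Y$, where $B$ is the expectation. The eigenvalue distribution measure of $B$ is $\nu_N^m$. Fix $z$ with $\operatorname{Im}z>\sqrt v$ and put $R=(B+Y-z)^{-1}$. Constants may depend on $z$ and on the law of the entries.

\emph{Concentration.} Changing one row and the corresponding column changes $R$ by a matrix of rank at most two and bounded norm. So $N^{-1}\tr R$ changes by $O(1/N)$. Apply the bounded differences inequality to the independent rows of the upper triangular part. Together with the Borel--Cantelli lemma it shows that $N^{-1}(\tr R-\E\tr R)\to0$ almost surely.

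\emph{Reduction to Gaussian entries.} The third derivative of $N^{-1}\tr R$ with respect to an entry of $X_N$ is $O(N^{-1}w^{-3/2})$. There are at most $Nw$ independent entries. Replacing them one at a time by Gaussians with the same mean and variance changes $N^{-1}\E\tr R$ by $O(w^{-1/2})$.

\emph{The Gaussian case.} By invariance under cyclic shifts, $g_N:=\E R_{kk}$ does not depend on $k$. Its imaginary part is positive, so $Z=(B-z-vg_N)^{-1}$ has norm at most $1/\operatorname{Im}z$. We have $R=Z-Z(Y+vg_N)R$. Taking traces and using Gaussian integration by parts, we find
\[
g_N-\frac1N\tr Z=\frac v{Nw}\sum_{i-k\in S_N}\E\Big[(R_{kk}-g_N)(RZ)_{ii}+1_{i\ne k}R_{ki}(RZ)_{ki}\Big].
\]
As a function of the independent entries, $R_{kk}$ has Lipschitz constant $O(w^{-1/2})$. The Gaussian Poincar\'e inequality gives $\E|R_{kk}-g_N|=O(w^{-1/2})$. The Cauchy--Schwarz inequality gives $\sum_{i,k}|R_{ki}(RZ)_{ki}|=O(N)$. Hence
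\[
g_N=\int\frac{d\nu_N(x)}{mx-z-vg_N}+O(w^{-1/2}).
\]
Every limit point $g$ of the bounded sequence $(g_N)_N$ therefore satisfies $\operatorname{Im}g\ge0$ and
\[
g=\int\frac{d\nu(x)}{mx-z-vg}.
\]
Since $(\operatorname{Im}z)^2>v$, the right-hand side is a strict contraction of the closed upper half-plane, so the solution is unique. The Stieltjes transform $\int(x-z)^{-1}d(\sigma_v\boxplus\nu^m)(x)$ solves this equation \cite{Pa,Bi}. Thus $N^{-1}\tr R$ converges to it almost surely. Applying this to a countable dense set of admissible $z$ yields $\mu_N\Rightarrow\sigma_v\boxplus\nu^m$ almost surely. \qed

\end{document}
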